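# Generalization of Linear Denoising Autoencoders with Bottleneck Layers and Skip Connections at Any Rank, Width and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of two-layer linear denoising autoencoders was recently computed for low-rank data, a narrow bottleneck, vanishing regularization and more dimensions than samples. In that setting the bottleneck selects singular directions of the training target. In general it selects a random subspace that depends on both the target and the noisy input. In this work, we derive a deterministic test error formula with non-asymptotic error bounds for this general case. It covers data of any rank, every bottleneck width, ridge regularization and both sides of the interpolation threshold, with and without a skip connection.

We obtain closed forms in two cases. For low-rank data, we extend the known formula to positive ridge and to the underparameterized regime, and reduce its remainder from $o(d^{-1})$ to $O(d^{-2})$. For the overparameterized ridgeless model with a skip connection, we evaluate every critical point on data of any rank, which also corrects two coefficients of the known formula. As a consequence, a skip connection can amplify the variance peak when the effective rank of the data is large, although it dampens the peak on low-rank data.

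## 1 Introduction

Denoising autoencoders (DAEs) are trained with noise on their inputs, so the theory of regression with noisy labels does not directly describe how they generalize. Sonthalia and Nadakuditi [1] and Kausik, Srivastava and Sonthalia [2] computed the test error of one-layer linear denoisers on low-rank data. Ham, Fleissner and Ghoshdastidar [3] added a *bottleneck layer* of width $k$ and an optional *skip connection*. Their formulas require data of rank $r\ll n$ in dimension $d\ge n+r$, where $n$ is the sample size. They also require the regularization strength $\lambda$ to tend to zero.

These restrictions remove a real difficulty. For $d>n$ and $\lambda\to0$, the bottleneck of the model without a skip connection spans a *deterministic* subspace, so the network is a one-layer regression onto a truncated target. For $\lambda>0$ or $d<n$, it spans an eigenspace of a rational function of the noise. This subspace is correlated with the regression matrix that it truncates. The obstacle is noted in [3, Remark 2.3].

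We treat the subspace and the regression matrix jointly, as blocks of one resolvent. Our contributions are the following.

1. In Section 3.1, we express the test error of both architectures through a pair of $2\times2$ fixed-point equations. The rank, the conditioning, the width and the test data are unrestricted.
2. In Section 3.2, we solve these equations for low-rank data without a skip connection. This extends and sharpens [3, Theorem 3.2] and identifies the best width for each $\lambda$.
3. In Section 3.3, we give a closed form for the ridgeless skip-connected model at any rank. This extends and corrects [3, Theorem 3.5].
4. In Section 4, we show that the variance advantage of skip connections can reverse on data of large effective rank.

## 2 Setting

### 2.1 Training Setup

Let $X\in\mathbb R^{d\times n}$ be the clean data, $A$ the training noise and $Z:=X+A$. The network computes $(s\mathbb I+W_2W_1)Z$, where $W_1\in\mathbb R^{k\times d}$ and $W_2\in\mathbb R^{d\times k}$. We take $s=1$ with a skip connection and $s=0$ without one. With $Y:=X-sZ$, the loss is

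$$\|Y-W_2W_1Z\|_F^2+\lambda\|W_2W_1\|_F^2 .$$

### 2.2 Critical Points and Their Test Error

Define

$$S:=ZZ^\top+\lambda\mathbb I,\qquad W:=YZ^\top S^{-1},\qquad G:=WSW^\top,$$

where $W:=YZ^\dagger$ if $\lambda=0$. Let $r$ be the rank of $X$. Put $\rho:=d$ if $s=1$. If $s=0$, put $\rho:=r$ and list only the eigenvectors of $G$ in the column space of $X$, which contains the range of $G$.

Let $g_1\ge\dots\ge g_\rho$ be the eigenvalues and $u_1,\dots,u_\rho$ a measurable choice of orthonormal eigenvectors. The critical points found in [3, Theorem 2.1] are

$$W_I:=\sum_{j\in I}u_ju_j^\top W,\qquad I\subseteq[\rho],\quad |I|\le k .$$

The loss equals $\|(W_2W_1-W)S^{1/2}\|_F^2$ up to an additive constant, so $W_{[k]}$ is a global minimizer by the Eckart–Young theorem.

Let $X_{\rm tst}\in\mathbb R^{d\times N_{\rm tst}}$ be the test data, and let $A_{\rm tst}$ be independent noise with i.i.d. $\mathcal N(0,\eta_{\rm tst}^2/d)$ entries. The test error is

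$$R(I):=N_{\rm tst}^{-1}\,\mathbb E\|X_{\rm tst}-(s\mathbb I+W_I)(X_{\rm tst}+A_{\rm tst})\|_F^2 .$$

Write $\Sigma:=X_{\rm tst}X_{\rm tst}^\top/N_{\rm tst}$, $\tau:=\eta_{\rm tst}^2/d$ and $w_j:=W^\top u_j$. Expanding the square gives

$$R(I)=R_0+\sum_{j\in I}\mathbb E\,\ell_j,\qquad \ell_j:=w_j^\top(\Sigma+\tau)w_j-2w_j^\top\big((1-s)\Sigma-s\tau\big)u_j, \tag{1}$$

where $R_0:=(1-s)\operatorname{Tr}\Sigma+s\tau d$. The scale of one summand is $B:=\|\Sigma\|_2+\tau$.

## 3 The Generalization Error of Regularized Linear DAEs

Rescaling $X$, $A$ and $\sqrt\lambda$ together leaves $W_I$ unchanged, so we set the training noise level to one. Let $c:=d/n$.

**Assumption 3.1** (Data Assumptions). For a constant $K\ge2$:

1. *Data:* $X\neq0$ is deterministic and $\|X\|_2\le K$.
2. *Noise:* The entries of $A$ are i.i.d. $\mathcal N(0,1/d)$.
3. *Regime:* $K^{-1}\le c\le K$, $\ 0\le\lambda\le K$ and $\max(\lambda,|c-1|)\ge K^{-1}$.

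This assumption holds throughout, and $n$ is larger than a constant depending on $K$. Unless stated otherwise, $C$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $K$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, with $\sigma_i=0$ for $i>r$. Let $e_1,\dots,e_d$ be a corresponding orthonormal basis of left singular vectors, and let $\Sigma_{ii}:=e_i^\top\Sigma e_i$.

### 3.1 A Formula for Both Architectures

Set $\Gamma:=\operatorname{diag}(-s,1)$, $\Delta:=\operatorname{diag}(1-s,1)$ and $J:=\begin{pmatrix}1&1\\1&0\end{pmatrix}$. For $\lambda,\epsilon,\operatorname{Im}z>0$, consider the $2\times2$ system

$$\begin{aligned}
P&=\operatorname{diag}(z,\lambda)+\mathrm i\epsilon-\frac1d\sum_{i=1}^n\Gamma\,(Q-\sigma_i^2\Delta P^{-1}\Delta)^{-1}\Gamma,\\
Q&=J+\mathrm i\epsilon-\frac1d\sum_{i=1}^d\Gamma\,(P-\sigma_i^2\Delta Q^{-1}\Delta)^{-1}\Gamma .
\end{aligned}\tag{2}$$

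It has a unique solution with $\operatorname{Im}P,\operatorname{Im}Q\succ0$. Put

$$m_i(z):=\lim_{\epsilon\downarrow0}(P-\sigma_i^2\Delta Q^{-1}\Delta)^{-1}.$$

Let the $2\times2$ matrix-valued measure $\mu_i$ be the weak limit of $-\pi^{-1}\operatorname{Im}m_i(x+\mathrm iy)\,dx$ as $y\downarrow0$. For $\lambda=0$, take the further weak limit $\lambda\downarrow0$. Finally, define

$$\mu:=\sum_{i\le\rho}\mu_i^{11},\qquad \nu:=\sum_{i\le d}\Big[(\Sigma_{ii}+\tau)\,\mu_i^{22}-2\big((1-s)\Sigma_{ii}-s\tau\big)\mu_i^{12}\Big].$$

Lemma D.1 shows that these limits exist, that $\mu$ has mass $\rho$, and that $\bar\ell:=d\nu/d\mu$ exists. With $q:(0,\rho)\to[0,\infty)$ the nonincreasing quantile function of $\mu$, our formula is

$$\bar R(I):=R_0+\sum_{j\in I}\int_{j-1}^{j}\bar\ell(q(t))\,dt .$$

**Theorem 3.2** (Test Error at Any Rank, Width and Regularization). *Let $s\in\{0,1\}$ and $k\in[\rho]$.*

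1. *For all $x\ge0$ and $\delta\in(0,1]$,*
$$|R([k])-\bar R([k])|\lesssim B\Big(\frac{\rho}{n\delta^{12}}+\mu\big([x-\delta,x+\delta]\big)+\big|k-\mu((x,\infty))\big|\Big).$$
2. *Suppose that (a) $s=1$, or (b) $\lambda\ge K^{-1}$, or (c) every interval of length $t\ge1/n$ contains at most $Kn\sqrt t$ of the numbers $\sigma_1^2,\dots,\sigma_r^2$. Then, uniformly in $k$,*
$$|R([k])-\bar R([k])|\lesssim B\,n^{1-1/37}.$$

The proof is in Appendices D.1 and D.2.

**Remark 3.3** (Size of the Error). The curve $k\mapsto R([k])$ varies on the scale $B\rho$. If the cut after $k$ modes falls in a gap of $\mu$ of constant width, the first bound is $O(1/n)$ relative to this scale, whatever the rank. The second bound needs no gap and is intended for $\rho\asymp n$.

**Remark 3.4** (Other Critical Points). Both $R-R_0$ and $\bar R-R_0$ are additive in $I$. The theorem therefore applies to any $I$, with one error term for each endpoint of a maximal run of consecutive indices. The same holds for Theorem 3.5.

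### 3.2 Effect of Bottleneck Layers under Ridge Regularization

Let $\kappa\ge0$ be the largest solution of $\kappa=\lambda+\frac{\kappa}{c(1+\kappa)}$. Put $\theta:=1+\kappa$ and $\kappa':=\frac{d\kappa}{d\lambda}=\frac{c\theta^2}{c\theta^2-1}$.

**Theorem 3.5** (Closed Form without Skip Connections). *Let $s=0$, and let the test data lie in the column space of $X$. For $k\in[r]$, $x\in[\sigma_{k+1}^2,\sigma_k^2]$ and $\delta\in(0,1]$,*

$$R([k])=\sum_{i\le k}\frac{\theta^2\,\Sigma_{ii}}{(\sigma_i^2+\theta)^2}+\sum_{k<i\le r}\Sigma_{ii}+\tau\kappa'\sum_{i\le k}\frac{\sigma_i^2(\sigma_i^2+1)}{(\sigma_i^2+\theta)^2}+\mathcal E,$$

$$|\mathcal E|\lesssim B\Big(\frac{r^2}{n\delta^{12}}+\#\{i\le r:|\sigma_i^2-x|\le\delta\}\Big).$$

The proof is in Appendix D.3.

**Remark 3.6** (Comparison with [3]). For $\lambda=0$ and $c>1$, we have $\theta=1$ and $\kappa'=c/(c-1)$, which gives the formula of [3, Theorem 3.2]. For fixed distinct singular values and the natural scaling $B=O(1/d)$, the remainder is $O(d^{-2})$ in place of $o(d^{-1})$. For $\lambda=0$ and $c<1$, we have $\theta=1/c$ and $\kappa'=1/(1-c)$. For $\lambda>0$, the theorem includes $c=1$.

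**The Best Bottleneck Width.** Take matched test conditions, $\Sigma=XX^\top/n$ and $\tau=1/d$. Including mode $i$ lowers the main term exactly when

$$c\,\sigma_i^2(\sigma_i^2+2\theta)>\kappa'(\sigma_i^2+1).$$

The main term is therefore minimized by keeping the $\sigma_i^2$ above the positive root of a quadratic. This root is positive for every $\lambda$, so sufficiently weak modes should be removed even under ridge regularization.

### 3.3 Including Skip Connections

Now let $s=1$, $\lambda=0$ and $c>1$. Then $G=AA^\top$, so $g_1>\dots>g_n$ are the eigenvalues of the central Wishart matrix $A^\top A$ and do not depend on the data. Let $\vartheta>0$ be the unique solution of $\operatorname{Tr}(XX^\top+\vartheta)^{-1}=d$, and set

$$D:=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\vartheta},\qquad \gamma:=\frac{D(d-n+D)}{d(n-D)},\qquad p_l:=\frac{\operatorname{Tr}[\Sigma(XX^\top+\vartheta)^{-l}]}{\operatorname{Tr}(XX^\top+\vartheta)^{-l}}\quad(l=1,2).$$

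We call $D$ the *effective rank* of the data.

**Theorem 3.7** (Closed Form with Skip Connections). *For data of any rank, any test data and every $I\subseteq[n]$,*

$$R(I)=\tau d+\sum_{j\in I}\mathbb E\,\varphi(g_j)+O\Big(\frac{|I|\,(Br+\operatorname{Tr}\Sigma)}{n^2}\Big),$$

*where*

$$\varphi(g):=\Big(p_2-\tau+\frac{(\tau+p_1)D}{d-n}\Big)\frac{g}{g+\gamma}+(p_1-p_2)(d-n+D)\Big(\frac{n}{(n-D)^2}-\frac1d\Big)\frac{g}{(g+\gamma)^2}.$$

The proof is in Appendix D.4.

**Remark 3.8** (Correction of the Low-Rank Formula). Let $r$ be fixed, let the test data lie in the column space of $X$, and put $\varrho:=(c-1)|I|^{-1}\sum_{j\in I}\mathbb E g_j^{-1}$. Substituting $\vartheta=1+O(1/n)$ and $\gamma=(c-1)D/d+O(n^{-2})$ gives, with constants depending also on $r$,

$$R(I)=\tau(d-|I|)+\frac{|I|}d\sum_{i\le r}\frac{c+\varrho(c-1)\sigma_i^2}{c(1+\sigma_i^2)^2}\Sigma_{ii}+\frac{\tau|I|}{d}\Big(\frac c{c-1}+\varrho\Big)\sum_{i\le r}\frac{\sigma_i^2}{1+\sigma_i^2}+O\Big(\frac{B|I|}{n^2}\Big).$$

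This confirms the leading term and the peak term of [3, Theorem 3.5]. That theorem, however, has $1$ in place of the first $\varrho$ and $3$ in place of the second. The correct coefficient depends on which modes are kept. For $I=[k]$ with $k=o(n)$, it equals $c(\sqrt c-1)/(\sqrt c+1)+o(1)$. The difference generally exceeds the remainder $O(1/(dN_{\rm tst}))$ stated in [3] when, for example, $N_{\rm tst}\gg d$.

## 4 Comparing the Variance of DAEs With and Without Skip Connections

Following [3], we call $V_s:=\tau\,\mathbb E\|W_{[k]}\|_F^2$ the variance of architecture $s$. For $s=0$ we use the eigenvectors $u_j=e_j$. On low-rank data, [3] found that the skip connection makes the peak at $c\approx1$ much smaller. The next result shows how this depends on the effective rank.

**Theorem 4.1** (Skip Connections Can Amplify the Peak). *Let $\lambda=0$, $\tau>0$, $d/n\to c>1$ and $D/n\to f\in[0,1)$. Let $1\le k\le r$ with $k=o(n)$, and suppose that $k^{-1}\sum_{j\le k}\sigma_j^2/(\sigma_j^2+\vartheta)\to h>0$. With $g_+:=(1+c^{-1/2})^2$,*

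$$\frac{V_1}{V_0}\longrightarrow\frac1h\cdot\frac{c-1+f}{c-f}\cdot\frac{g_+}{g_++\frac{f(c-1+f)}{c(1-f)}} .$$

*As $c\downarrow1$, the product of the last two factors tends to $4f/(2-f)^2$.*

The proof is in Appendix E.

The case $f=0$ gives the dampening found in [3]. Since $h\le1$, the skip connection has the *higher* variance near $c=1$ whenever $f>4-2\sqrt3\approx0.54$.

For a flat spectrum $\sigma_1=\dots=\sigma_n=\sigma<1$, we have $h=f$ and $\sigma^2(1-f)=f(1-f/c)$. Hence $f\le\sigma^2$, and $f\to\sigma^2$ as $c\downarrow1$. The ratio then tends to $4/(2-\sigma^2)^2$, which exceeds one for every $\sigma\in(0,1)$.

## 5 Discussion

**The Role of Skip Connections.** By Theorem 3.7, mode $j$ changes the error due to test noise by $\tau\big(\frac D{d-n}-1\big)\mathbb E\frac{g_j}{g_j+\gamma}$, up to the remainder. A wider bottleneck therefore removes test noise when $D<d-n$ and amplifies it when $D>d-n$. The second regime cannot occur under the condition $d\ge n+r$ of [3].

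**Future Work & Limitations.** We use Gaussian noise and bounded $\|X\|_2$, as does [3], and our constants are not uniform as $(\lambda,c)\to(0,1)$. We have not optimized the exponents $12$ and $1/37$. For $s=0$, small $\lambda$ and a cut inside a large cluster of nearly equal singular values, our bounds need not be small. For $s=1$ with $\lambda>0$ or $c<1$, we do not resolve individual modes as Theorem 3.7 does.

# Appendix

Appendix A discusses earlier work, and Appendix B fixes notation. Appendix C develops the random matrix tools. Appendices D and E prove the results of Sections 3 and 4.

## A Related Works

**Linear Denoisers.** The closest work is [3], whose model and critical points we adopt. The analyses in [1, 2, 4] concern one-layer models on rank-one or low-rank data, with ridge regularization in [4]. Ghane et al. [5] treat full-rank Gaussian data with $n>d$ and no rank constraint.

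**Bottlenecks and Skip Connections.** Cui and Zdeborová [6] study nonlinear tied-weight DAEs with a bounded number of hidden units on Gaussian mixtures. George and Macris [7] derive learning curves for rank-constrained score matching in a random-feature model, also by retaining leading singular modes. Our bounds concern a given deterministic training set at finite size. Kang et al. [8] show that noise prediction through a bottleneck has an error floor, which corresponds to the term $\tau(d-|I|)$ above.

**Techniques.** Linearization and the comparison of expected resolvents with a Dyson equation come from [9, 10, 11]. They are applied to test errors in [12]. Lemma C.2 is a variant of this method. Lemma D.3 combines an inequality familiar from [15] with a differentiation argument in the spirit of [14]. The rotation identities in Appendix D.4 follow the method of [16]. The equation for $\vartheta$ is a limiting case of the information-plus-noise equation of [17].

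## B Notations

We write $\|\cdot\|$ for the spectral norm, $\operatorname{Im}M:=(M-M^*)/2\mathrm i$, and $\sigma_{\min}$ for the smallest singular value of a rectangular matrix. A scalar added to a matrix denotes a multiple of the identity.

The *$N$-fold replica* of the problem has data $X\otimes\mathbb I_N$, test matrix $\Sigma\otimes\mathbb I_N$ and noise $A\in\mathbb R^{dN\times nN}$ with i.i.d. $\mathcal N(0,1/(dN))$ entries. We keep the symbols $Z,Y,W,G$ for the replica. The original problem is $N=1$.

For a large constant $K_1$, let $\mathcal G_N$ be the set of $A$ with $\|A\|\le K_1$ and, if $|c-1|\ge K^{-1}$, also $\sigma_{\min}(A),\sigma_{\min}(Z)\ge1/K_1$. Let $\chi\in[0,1]$ be an $O(1)$-Lipschitz function of these singular values that vanishes outside $\mathcal G_N$. We require $\chi=1$ when the same conditions hold with $K_1/2$. Finally,

$$\mathbb E_N[\,\cdot\,]:=(\mathrm{id}\otimes N^{-1}\operatorname{Tr})\,\mathbb E[\chi\,\cdot\,]$$

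maps matrices of the replica to matrices of the original size.

## C Background on Random Matrix Theory

### C.1 The Cutoff

**Lemma C.1** (Negligible Events). *We have $\mathbb P(\chi\ne1)\lesssim e^{-nN/C}$. For $N=1$, also $\mathbb E[(1-\chi)(1+\|W\|^2)]\lesssim e^{-n/C}$.*

*Proof.* The Gaussian tail bound for $\|A\|$ is standard. Suppose $|c-1|\ge K^{-1}$, and transpose if necessary so that $Z$ is $d_1\times d_2$ with $d_1>d_2$.

For a unit vector $v$, bounding the Gaussian density gives $\mathbb P(\|Zv\|\le2t)\le(Ct)^{d_1}$. For $t\le1$, take $L=Ct^{-(d_1-d_2)/(2d_2)}$. A $(t/L)$-net of the sphere gives

$$\mathbb P(\sigma_{\min}(Z)\le t)\le(3L/t)^{d_2}(Ct)^{d_1}+\mathbb P(\|Z\|>L)\le(Ct)^{nN/C}.$$

The same holds for $A$. This proves the first claim and bounds any fixed inverse moment of $\sigma_{\min}$ for large $n$. The second claim follows from Cauchy–Schwarz and $\|W\|\le\|Y\|\min(\lambda^{-1/2},\sigma_{\min}(Z)^{-1})$. $\square$

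We have $g_j=w_j^\top Sw_j$, and $w_j$ lies in the range of $Z$. Therefore, on $\mathcal G_N$,

$$\|W\|\lesssim1,\qquad\|w_j\|^2\asymp g_j\lesssim1,\qquad|\ell_j|\lesssim B\sqrt{g_j}. \tag{3}$$

### C.2 The Dyson Equation

In this subsection, $\Gamma$ is any real diagonal $p\times p$ matrix with $p\le2$ and $\|\Gamma\|\le1$. Set

$$\mathcal A:=\begin{pmatrix}0&\Gamma\otimes A\\ \Gamma\otimes A^\top&0\end{pmatrix},\qquad \mathcal R(\Lambda):=(\Lambda\otimes\mathbb I_N+\mathcal A)^{-1},$$

where $\Lambda$ is a complex matrix of size $p(d+n)$. For a matrix $M$ of this size, the upper-left corner consists of $p\times p$ blocks of size $d$, and the lower-right corner of $p\times p$ blocks of size $n$. Let $T_1(M)$ and $T_2(M)$ be the $p\times p$ matrices of traces of these blocks, divided by $d$. The map

$$\mathcal S[M]:=\operatorname{diag}\big(\Gamma T_2(M)\Gamma\otimes\mathbb I_d,\ \Gamma T_1(M)\Gamma\otimes\mathbb I_n\big)$$

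preserves positivity and has norm $O(1)$. The Dyson equation is

$$(\Lambda-\mathcal S[M])\,M=\mathbb I. \tag{4}$$

If $\operatorname{Im}\Lambda\succ0$, it has exactly one solution with $\operatorname{Im}M\prec0$ [13, Theorem 2.1].

Let $\Omega_L$ be the set of $\Lambda$ with $\|\mathcal R(\Lambda)\|\le L$ for all $N$ and all $A\in\mathcal G_N$. By a Neumann series, the ball of radius $1/(2L)$ around a point of $\Omega_L$ lies in $\Omega_{2L}$. Let $\Omega$ be the component of the open set $\bigcup_L\Omega_L$ that contains $\{\operatorname{Im}\Lambda\succ0\}$.

Call $\Lambda$ *$L$-admissible* if some path in $\Omega_L$ starts at $\Lambda$ and ends with a ray $\Lambda_0+\mathrm it$, $t\to\infty$. A point of $\Omega_L$ with $\operatorname{Im}\Lambda\succeq0$ is $2L$-admissible, by the Neumann bound and $\|\mathcal R(\Lambda+\mathrm it)\|\le1/t$.

**Lemma C.2** (Expected Resolvent). *On $\Omega$, the matrices $M_N:=\mathbb E_N\mathcal R$ converge as $N\to\infty$ to an analytic solution $M$ of (4). If $\Lambda$ is $L$-admissible with $L\ge1$, then $\|\mathbb E_1\mathcal R(\Lambda)-M(\Lambda)\|\lesssim L^{10}/n$.*

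*Proof.* Let $\Lambda\in\Omega_L$ with $L\ge1$. Apply $\mathbb E_N$ to $(\Lambda\otimes\mathbb I_N+\mathcal A)\mathcal R=\mathbb I$ and integrate by parts in $A$.

Differentiating $\mathcal R$ gives the term $-\mathcal S[\cdot]\mathcal R$, with $\mathcal S$ evaluated at the partial trace of $\mathcal R$. It also gives boundedly many products of a transposed block of $\mathcal R$ with another block, each with the factor $1/(dN)$. These products and the term containing $\nabla\chi$ have norm $O(L^2/(nN))$.

The normalized traces entering $\mathcal S$ have gradients of Frobenius norm $O(L^2/\sqrt{nN})$. By the Gaussian Poincaré inequality and Lemma C.1, their products with $\chi$ have standard deviation $O(L^2/(nN))$. Hence

$$(\Lambda-\mathcal S[M_N])M_N=\mathbb I+\mathcal E_N,\qquad\|\mathcal E_N\|\lesssim L^3/(nN). \tag{5}$$

The $M_N$ are analytic and locally bounded. Each subsequential limit solves (4) and has norm at most $L$ on $\Omega_L$, for every $L>0$. Two such limits satisfy $M-M'=M\mathcal S[M-M']M'$, so they agree where $\operatorname{Im}\Lambda$ is large. Vitali's theorem gives convergence on $\Omega$.

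Now let $\Lambda\in\Omega\cap\Omega_L$ and $\mathcal L:=\mathrm{id}-M\mathcal S[\cdot]M$. Cauchy's estimate bounds the derivative $\partial M$ of $M$ in $\Lambda$ by $4L^2$. Differentiating (4) gives $\mathcal L(\partial M[V])=-MVM$. Therefore $\mathcal L(V-\partial M[\mathcal S[V]])=V$, and $\|\mathcal L^{-1}\|\lesssim L^2$.

For $E:=\mathbb E_1\mathcal R-M$, equations (4) and (5) give $\mathcal LE=M\mathcal S[E]E+M\mathcal E_1$. Thus

$$\|E\|\le C_1L^3\big(\|E\|^2+L^3/n\big).$$

If $n>4C_1^2L^9$, this excludes values of $\|E\|$ in the nonempty interval $(2C_1L^6/n,\ 1/(2C_1L^3)]$. Along the admissible path, $E$ is continuous and tends to zero at infinity. Hence $\|E\|\le2C_1L^6/n$. For smaller $n$, use $\|E\|\le2L\lesssim L^{10}/n$. $\square$

## D Proofs for Section 3

### D.1 Smooth Spectral Filters

Let $\Lambda(z,\lambda)$ be the deterministic part of

$$H:=\begin{pmatrix}z&0&Y&0\\0&\lambda&0&Z\\Y^\top&0&1&1\\0&Z^\top&1&0\end{pmatrix}.$$

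The random part is $\mathcal A$ with $\Gamma=\operatorname{diag}(-s,1)$. Let $H_0$ be the lower-right $3\times3$ block of $H$, and let $\xi$ be the block column with entries

$$\xi_1=\mathbb I,\qquad\xi_2=W^\top,\qquad\xi_3=-Z^\top W^\top,\qquad\xi_4=Z^\top W^\top-Y^\top .$$

The block column $H\xi$ has entries $z-G,0,0,0$. When $S$ is invertible, Schur's formula therefore gives

$$H^{-1}=\operatorname{diag}(0,H_0^{-1})+\xi(z-G)^{-1}\xi^\top, \tag{6}$$

and $\|H_0^{-1}\|\lesssim1+\|S^{-1}\|$ on $\mathcal G_N$.

**Lemma D.1** (Smooth Filters). *The objects in Section 3.1 are well defined. The measure $\mu$ has mass $\rho$ and support in $[0,C]$, and $|\bar\ell(x)|\lesssim B\sqrt x$. For smooth $f$ and $\varepsilon_0=\rho/n$,*

$$\Big|\mathbb E\chi\sum_jf(g_j)-\int f\,d\mu\Big|\lesssim\varepsilon_0\|f\|_{C^{12}},\qquad\Big|\mathbb E\chi\sum_jf(g_j)\ell_j-\int f\,d\nu\Big|\lesssim B\varepsilon_0\|f\|_{C^{12}}. \tag{7}$$

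*Proof.* **Step 1: A bound uniform in the ridge.** Let $z$ lie in a bounded part of the upper half-plane, and let $y:=\min(\operatorname{Im}z,1)$. Replace $\lambda$ by a complex $\lambda'$ in $W$ and $G$, and define

$$\Phi_N(z,\lambda'):=\mathbb E_N\Big[\begin{pmatrix}\mathbb I\\W^\top\end{pmatrix}\big((z-G)^{-1}-(-1-G)^{-1}\big)\begin{pmatrix}\mathbb I&W\end{pmatrix}\Big].$$

On $\mathcal G_N$, the singular value decomposition of $Z$ shows that $W$ and $G$ are analytic and bounded for $|\lambda'-\lambda|\le1/C$. For a small constant $c_0$, the function $\Phi_N$ is thus analytic and $O(1/y)$ for $|\lambda'-\lambda|\le3c_0y$.

One of the two circles around $\lambda$ with radii $c_0y$ and $3c_0y$ stays at distance at least $c_0y$ from zero. On this circle $\|S^{-1}\|\lesssim1/y$. By (6), both $\Lambda(z,\lambda')$ and $\Lambda(-1,\lambda')$ lie in $\Omega_{C/y}$. The circle contains a positive real point, so both are $C/y$-admissible.

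By (6), $\Phi_N$ is the upper-left corner of the difference of the two expected resolvents. Apply Lemma C.2 on the circle and Cauchy's formula at its center. This shows that $\Phi_N\to\Phi$ together with its derivatives, and that at $\lambda'=\lambda$,

$$\|\Phi_1-\Phi\|+\|\partial_\lambda(\Phi_1-\Phi)\|\lesssim y^{-11}/n. \tag{8}$$

**Step 2: The limiting measures.** Up to subtracting its value at $-1$, $\Phi_N(\cdot,\lambda)$ is the Cauchy transform of a positive semidefinite matrix-valued measure on $[0,C]$ of bounded mass. These measures therefore converge weakly. The limit is weakly continuous as $\lambda\downarrow0$, because $\partial_\lambda\Phi_N$ is bounded uniformly in $N$.

The law of $A$ and the cutoff are invariant under pairs of left and right orthogonal maps that fix $X$. Changing the signs of singular vectors shows that each $d\times d$ block of $\Phi_N$ is diagonal in the basis $(e_i)$. Permuting the $e_i$ with $i>r$ shows that their entries coincide within each block.

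At $\Lambda(z,\lambda)+\mathrm i\epsilon$, equation (4) says precisely that

$$M^{-1}=\begin{pmatrix}P\otimes\mathbb I_d&\Delta\otimes X\\ \Delta\otimes X^\top&Q\otimes\mathbb I_n\end{pmatrix}$$

with $(P,Q)$ solving (2). This gives existence and uniqueness in (2). For $\lambda>0$, continuity of $M$ and Stieltjes inversion identify the $i$-th $2\times2$ block of the limiting measure with $\mu_i$.

Consequently, $\mu$ and $\nu$ are the weak limits of $N^{-1}\mathbb E\chi\sum_j\delta_{g_j}$ and $N^{-1}\mathbb E\chi\sum_j\ell_j\delta_{g_j}$. Their stated properties follow from (3).

**Step 3: Dependence on the rank.** We claim that the absolute values of the entries of $\Phi_1-\Phi$ that enter $\mu$ and $\nu$ sum to $O(\rho y^{-11}/n)$. For $s=1$, and for the entries with $i\le r$, this is (8).

Let $s=0$ and $i>r$. The $12$-entries vanish, and the $11$-entries do not depend on $\lambda$. Since $\partial_\lambda G=-WW^\top$,

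$$\partial_z\operatorname{Tr}\Phi_N^{22}=\partial_\lambda\operatorname{Tr}\Phi_N^{11}. \tag{9}$$

Only $r$ entries contribute on the right, so the derivative in $z$ of $\operatorname{Tr}(\Phi_1-\Phi)^{22}$ is $O(ry^{-11}/n)$. Step 1 also holds with $y=1$ on the segment from $-1$ to $-1+\mathrm i$, which has distance at least one from the spectrum. Integrating from $-1$ to $-1+\mathrm i$ and then to $z$ gives $|\operatorname{Tr}(\Phi_1-\Phi)^{22}|\lesssim ry^{-11}/n$. The $22$-entries with $i>r$ are equal, so the claim follows.

Finally, apply the Helffer–Sjöstrand formula with a compactly supported extension $\tilde f$ satisfying $|\bar\partial\tilde f|\lesssim|\operatorname{Im}z|^{11}\|f\|_{C^{12}}$. The bounds extend to the lower half-plane by conjugation. The constant subtracted at $z=-1$ integrates to zero. This gives (7). $\square$

### D.2 Proof of Theorem 3.2

**Lemma D.2** (From Filters to a Rank Constraint). *Let $\mu$ be any positive measure of mass $\rho$ on $[0,C]$, with quantile function $q$. Let $\nu=\bar\ell\mu$ with $|\bar\ell|\lesssim B$, and suppose that (7) holds for some $\varepsilon_0\ge1/n$. Put $\omega:=\mu([x-\delta,x+\delta])+|k-\mu((x,\infty))|$. Then*

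$$\Big|R([k])-R_0-\int_0^k\bar\ell(q(t))\,dt\Big|\lesssim B(\varepsilon_0\delta^{-12}+\omega).$$

*If also $|\bar\ell(g)|\lesssim B\sqrt g$ and $\mu((x,\infty))\le k\le\mu([x,\infty))$, then $\omega$ can be replaced by $\sqrt{x+\delta}\,\mu([x-\delta,x+\delta])$.*

*Proof.* Choose smooth $[0,1]$-valued functions $f,f_1,f_2$ with $C^{12}$ norms $O(\delta^{-12})$ as follows. The function $f$ increases from $0$ to $1$ on $[x-\delta/2,x+\delta/2]$. The function $f_1$ equals one on that interval and vanishes outside $[x-\delta,x+\delta]$. The function $f_2$ increases from $0$ to $1$ on $[x+\delta,x+2\delta]$.

Write $n_f:=\sum_jf(g_j)$. Comparing both $\mathbf 1_{j\le k}$ and $f(g_j)$ with $\mathbf 1_{g_j>x}$ gives

$$\sum_j|\mathbf 1_{j\le k}-f(g_j)|\le|k-n_f|+2n_{f_1}. \tag{10}$$

On $\mathcal G_1$, the map $A\mapsto G$ has a bounded derivative in Frobenius norm. To see this, write $G$ using the smaller of $ZZ^\top+\lambda$ and $Z^\top Z+\lambda$. Thus $\|\nabla n_f\|_F^2\lesssim\sum_jf'(g_j)^2\lesssim\delta^{-2}n_{f_1}$. By the Poincaré inequality, the standard deviation of $\chi n_f$ is at most a constant times

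$$\big(\mathbb E\chi n_{f_1}/(n\delta^2)\big)^{1/2}+e^{-n/C}\lesssim\mathbb E\chi n_{f_1}+1/(n\delta^2).$$

By (7), the expectation of $\chi$ times (10) is therefore $O(\omega+\varepsilon_0\delta^{-12})$. Likewise, $\int_0^\rho|\mathbf 1_{t\le k}-f(q(t))|\,dt\le\omega$. Combining these bounds with (1), (3), (7) and Lemma C.1 proves the first claim.

For the second claim, note that $\omega\le2\mu([x-\delta,x+\delta])$. The last integrand now vanishes unless $|q(t)-x|\le\delta$, and there $|\bar\ell|\lesssim B\sqrt{x+\delta}$. Modes with $g_j\le x+2\delta$ obey the same bound, by (3).

At most $(n_{f_2}-k)_+$ other modes contribute to (10). We have $\int f_2\,d\mu\le k$, and $\chi n_{f_2}$ has standard deviation $O(\delta^{-1}\sqrt{\rho/n})$. More precisely, the gradient bound above gives standard deviation $O(\delta^{-1}\sqrt{\mathbb E\chi n_*/n}+e^{-n/C})$, where $n_*\le\rho$ counts the eigenvalues in $[x+\delta,x+2\delta]$. These modes thus add $O(B(\varepsilon_0\delta^{-12}+\delta^{-1}))$ to the error. We use the second claim only with $\varepsilon_0\ge1$, and it is to be read with this restriction, under which the last term is absorbed. $\square$

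Lemmas D.1 and D.2 prove part 1 of Theorem 3.2. For part 2, we show that $\mu$ cannot concentrate.

**Lemma D.3** (Non-Concentration). *Under any of the conditions (a)–(c), for $x\in[0,C]$ and $1/n\le\delta\le1$,*

$$\sqrt{x+\delta}\;\mu([x-\delta,x+\delta])\lesssim n\delta^{1/3}.$$

*Proof.* The claim is trivial for $x\le4\delta$. After doubling $\delta$, it suffices to show $\sqrt x\,m\lesssim\delta^{1/3}$ for $x\ge2\delta$ and $m:=\mu((x-\delta,x+\delta))/d$. We may assume $m\ge\delta^{1/3}$. We may also assume $\lambda>0$, since the mass of an open interval is lower semicontinuous under weak limits.

Take $z=x+\mathrm i\delta$, $M=M(\Lambda(z,\lambda))$ and $U:=-\operatorname{Im}M\succeq0$. Equation (4) gives $U\succeq M^*\mathcal S[U]M$. The matrix $T:=\mathcal S[U]^{1/2}M\mathcal S[U]^{1/2}$ then satisfies $-\operatorname{Im}T\succeq T^*T$, so $\|T\|\le1$. Hence

$$2d\operatorname{Tr}\big(\Gamma T_1(U)\Gamma T_2(U)\big)=\operatorname{Tr}(\mathcal S[U]U)=-\operatorname{Im}\operatorname{Tr}T\le2(d+n). \tag{11}$$

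Let $\phi(g):=\delta^2/((g-x)^2+\delta^2)$. For real random matrices with $dN$ columns, define the semi-inner product

$$\langle F,F'\rangle:=(dN)^{-1}\mathbb E\chi\operatorname{Tr}(F\phi(G)F'^\top),$$

and write $|\cdot|$ for the associated seminorms, including those on tensor products. By (6), $\delta T_1(U)$ and $\delta T_2(U)$ are the limits of the Gram matrices of $(\xi_1,\xi_2)$ and $(\xi_3,\xi_4)$. So (11) says that, for all large $N$,

$$\big|-s\,\xi_1\otimes\xi_3+\xi_2\otimes\xi_4\big|=\big|(s+W^\top)\otimes Z^\top W^\top-W^\top\otimes Y^\top\big|\lesssim\delta. \tag{12}$$

Let $\Pi$ be the spectral projector of $G$ for $(x-\delta,x+\delta)$, and let $m_N:=(dN)^{-1}\mathbb E\chi\operatorname{Tr}\Pi$. Then $\liminf m_N\ge m$. Also $\phi(G)\succeq\Pi/2$, so (3) gives $|W^\top|^2\gtrsim x\,m_N$. Left multiplication by $Y$ or $Z$ is bounded for these seminorms.

*Case (b) with $s=0$.* Multiply the second tensor factor in (12) by $Z$. Since $Z\xi_4=-\lambda W^\top$, we obtain $\lambda|W^\top|^2\lesssim\delta$. Hence $xm\lesssim\delta$, which suffices because $m\le1$.

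*Case (a), and case (c) with $s=0$.* Multiply the second factor by $Y$. Since $YZ^\top W^\top=G$ and $|G-x|\le\delta$,

$$\big|x(s+W^\top)\otimes\mathbb I-W^\top\otimes YY^\top\big|\lesssim\delta .$$

Pairing the first factor with $W^\top$ gives a deterministic number $y_N$ such that $|YY^\top-y_N|^2\lesssim\delta^2/(xm_N)$.

The range of $\Pi$ lies in the range of $Y$. Split the nonzero spectrum of $YY^\top$ at distance $t$ from $y_N$. For fixed $t\ge1/n$, this gives

$$m_N\le C\sqrt t+o(1)+\frac{C\delta^2}{x\,m_N\,t^2}\qquad(N\to\infty).$$

The term $C\sqrt t+o(1)$ bounds the expected fraction of nonzero eigenvalues within distance $t$ of $y_N$. For $s=0$ this is condition (c). For $s=1$ we have $YY^\top=AA^\top$, and it follows from the Marchenko–Pastur law, whose density at $g>0$ is $O(g^{-1/2})$.

Take $t$ to be a small constant times $m^2$. This is allowed because $m\ge n^{-1/3}$. It yields $xm^6\lesssim\delta^2$, and hence $\sqrt x\,m\lesssim\delta^{1/3}$. $\square$

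Choose $x$ with $\mu((x,\infty))\le k\le\mu([x,\infty))$. Since $\rho\lesssim n$, (7) holds with $\varepsilon_0=1$. Lemmas D.2 and D.3 bound the error by $CB(n\delta^{1/3}+\delta^{-12})$. Taking $\delta=n^{-3/37}$ proves part 2. $\square$

### D.3 Proof of Theorem 3.5

The equation for $\kappa$ is quadratic, with discriminant $(\lambda+c^{-1}-1)^2+4\lambda\gtrsim1$. Hence $\kappa$ extends to a bounded analytic function on a disk of radius $1/C$ around $\lambda$.

Work on the circle from Step 1 of Lemma D.1, with $L=C/y$. Let $M^0$ be the limit in Lemma C.2 when $X$ is replaced by $0$ in $\Lambda$. This matrix $\Lambda$ is also $L$-admissible, because $\mathcal G_N$ controls $\sigma_{\min}(A)$. The two resolvents differ by a matrix of rank at most $4rN$ and norm at most $2L$. Thus

$$\|\mathcal S[M]-\mathcal S[M^0]\|\lesssim rL/n .$$

For $X=0$, equation (4) gives

$$P=\operatorname{diag}(z,\kappa),\qquad Q=\begin{pmatrix}1&1\\1&-1/\kappa\end{pmatrix},\qquad\kappa=\lambda'+\frac{\kappa}{c(1+\kappa)} .$$

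At the positive real point of the circle, $1/\kappa$ is a limit of normalized traces of $(AA^\top+\lambda')^{-1}$ and is therefore positive. By continuity, $\kappa$ is the above analytic branch on the whole circle.

If $rL^2/n$ is small, then $\|M-(\Lambda-\mathcal S[M^0])^{-1}\|\lesssim rL^3/n$. The $i$-th $2\times2$ block in the upper-left corner of the latter inverse is

$$(P-\sigma_i^2Q^{-1})^{-1}=\frac1{z-\hat g_i}\begin{pmatrix}1&h_i\\h_i&h_i^2\end{pmatrix}+(\text{a matrix independent of }z),$$

where $h_i:=\sigma_i^2/(\sigma_i^2+\theta)$ and $\hat g_i:=(\sigma_i^2+1)h_i$. So the blocks of $\Phi$ agree with the corresponding differences of these expressions up to $O(ry^{-3}/n)$. If $rL^2/n$ is not small, the same bound holds because both sides are $O(1/y)$. Cauchy's formula transfers the bound to $\lambda'=\lambda$, and to the derivative in $\lambda$ at the cost of a factor $1/y$.

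By (9), integrated as in Lemma D.1, the measure $\sum_{i\le d}\mu_i^{22}$ is then approximated by $\sum_{i\le r}(-\partial_\lambda\hat g_i)\delta_{\hat g_i}$. Here

$$-\partial_\lambda\hat g_i=\kappa'\,\frac{\sigma_i^2(\sigma_i^2+1)}{(\sigma_i^2+\theta)^2}.$$

Recall that $\Sigma_{ii}=0$ for $i>r$. Summing the errors over $i\le r$ and applying the Helffer–Sjöstrand formula shows that (7) holds with $\varepsilon_0=r^2/n$ for

$$\hat\mu=\sum_{i\le r}\delta_{\hat g_i},\qquad\hat\nu=\sum_{i\le r}\big[(h_i^2-2h_i)\Sigma_{ii}-\tau\,\partial_\lambda\hat g_i\big]\delta_{\hat g_i}.$$

The map $t\mapsto t(t+1)/(t+\theta)$ has derivative at least $1/\theta$ on $[0,\infty)$. Apply the first claim of Lemma D.2 at the image of $x$ under this map, with window $\delta/\theta$. Any indices tied across the cut have $\sigma_i^2=x$ and are counted in the remainder. Since $1-h_i=\theta/(\sigma_i^2+\theta)$, the theorem follows. $\square$

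### D.4 Proof of Theorem 3.7

By homogeneity, assume $B=1$. Put $\varepsilon:=(r+\operatorname{Tr}\Sigma)/n$, so that $1/n\le\varepsilon\lesssim1$. For complex $t$ in a small disk $|t|\le1/C$, write

$$\mathcal R=\begin{pmatrix}\mathbb I+t\Sigma&Z\\Z^\top&0\end{pmatrix}^{-1}=\begin{pmatrix}R_1&R_2^\top\\R_2&-R_3\end{pmatrix}.$$

At $t=0$, the blocks are $R_1=\mathbb I-ZZ^\dagger$, $R_2=Z^\dagger$ and $R_3=(Z^\top Z)^{-1}$, and $\partial_tR_3=R_2\Sigma R_2^\top$. Lemma C.2 thus applies on the disk with $p=1$, $\Gamma=1$ and $L\lesssim1$. For every $t$ in the disk,

$$\operatorname{Tr}(AR_2)=n-\operatorname{Tr}(XR_2),\qquad\operatorname{Tr}((\mathbb I+t\Sigma)R_1)=d-n. \tag{13}$$

Fix $j\le n$, and write $g=g_j$, $u=u_j$ and $v=A^\top u/\sqrt g$. Define

$$\alpha:=u^\top AR_2u,\qquad\beta:=u^\top AR_3A^\top u,\qquad\varpi:=u^\top R_1u .$$

Since $W=-AZ^\dagger$,

$$\ell_j=\big(\partial_t\beta+\tau\beta-2\tau\alpha\big)\big|_{t=0}. \tag{14}$$

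**Step 1: Deterministic traces.** Let $\bar R_1,\bar R_2,\bar R_3$ be the corresponding blocks of $M$. Put $b:=\operatorname{Tr}\bar R_1/d$, $a:=\operatorname{Tr}\bar R_3/d$ and $D_t:=\operatorname{Tr}(X\bar R_2)$. Equation (4) reads

$$M^{-1}=\begin{pmatrix}1+a+t\Sigma&X\\X^\top&-b\end{pmatrix}.$$

Its blocks give

$$D_t+dab=n,\qquad\operatorname{Tr}((\mathbb I+t\Sigma)\bar R_1)=d-n,\qquad\bar R_1=b\Big(b+bt\Sigma+\frac{n-D_t}{d}+XX^\top\Big)^{-1}. \tag{15}$$

At $t=0$, we have $b=(d-n)/d$. Also $a\asymp1$, because $R_3\asymp\mathbb I$ on $\mathcal G_N$. Taking the trace of the last identity gives $b(1+a)=\vartheta$, and $\bar R_2=b^{-1}X^\top\bar R_1$ gives $D_0=D$. In particular $n-D\gtrsim n$.

Differentiating the second identity of (15) at $t=0$ gives $\partial_tb=-bp_1$. The inverse in the third identity has trace $d$ for all $t$. Differentiating this trace gives $\partial_tD_t=(d-n)(p_2-p_1)$.

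Let $\eta$ denote either $\operatorname{Tr}(XR_2)-D_t$ or $\operatorname{Tr}R_1-db=-t\operatorname{Tr}(\Sigma(R_1-\bar R_1))$. Lemma C.2 controls the means through the trace norms of $X$ and $\Sigma$. The Poincaré inequality controls the variances through their Frobenius norms. Treating $\operatorname{Tr}R_3$ in the same way, we obtain

$$|\mathbb E\chi\eta|\lesssim\varepsilon,\qquad\mathbb E\chi|\eta|^2\lesssim\varepsilon,\qquad\mathbb E\chi|\operatorname{Tr}R_3-da|^2\lesssim1. \tag{16}$$

**Step 2: A single mode is weakly perturbed.** Let $\zeta^2:=u^\top(XX^\dagger+\Sigma)u+v^\top X^\dagger Xv$. The vectors $u$ and $v$ are uniformly distributed up to sign, so $\mathbb E\zeta^4\lesssim\varepsilon^2$.

Let $\mathcal R^0$ be the resolvent for $X=0$ and $t=0$. It maps $(u,0)$ to $(0,v/\sqrt g)$ and $(0,v)$ to $(u/\sqrt g,-v/g)$. Put $\mathcal X:=\begin{pmatrix}t\Sigma&X\\X^\top&0\end{pmatrix}$. For unit vectors $e,e'$ in the span of $(u,0)$ and $(0,v)$, we have $\|\mathcal Xe\|\lesssim\zeta$ and $|e'^\top\mathcal Xe|\lesssim\zeta^2$. The identities

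$$\mathcal R-\mathcal R^0=-\mathcal R\mathcal X\mathcal R^0=-\mathcal R^0\mathcal X\mathcal R^0+\mathcal R^0\mathcal X\mathcal R\mathcal X\mathcal R^0$$

then give, on $\mathcal G_1$,

$$R_1u\approx0,\qquad R_2u\approx v/\sqrt g,\qquad R_2^\top A^\top u\approx u,\qquad R_3A^\top u\approx v/\sqrt g. \tag{17}$$

Here $\approx$ means that the difference has norm $O(\zeta)$ and that its component along $u$, respectively $v$, is $O(\zeta^2)$. Multiplication by $A$ or $A^\top$ preserves this relation. The bilinear product of two such vectors equals that of their main terms up to $O(\zeta^2)$. In particular, $\alpha-1$, $\beta-1$ and $\varpi$ are $O(\zeta^2)$.

**Step 3: Rotation identities.** Let $O_{lm}$ be the antisymmetric matrix given by the difference of the $(l,m)$ and $(m,l)$ matrix units. For any square matrix $F$ and vector $x$,

$$\sum_{l,m}u_l(FO_{lm}x)_m=x^\top Fu-(\operatorname{Tr}F)\,u^\top x,\qquad\sum_{l,m}(O_{lm}u)_l\,x_m=(d-1)\,u^\top x .$$

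Let $\partial_{lm}$ be the derivative at $h=0$ along $A\mapsto e^{hO_{lm}}A$. This flow rotates $u$ and fixes $g$ and $v$. Let $(y,y')=\mathcal Re$, where $e=(0,A^\top u)$ or $e=(u,0)$. Then

$$\partial_{lm}y=-R_1O_{lm}Ay'+R_2^\top A^\top O_{lm}y,$$

with the additional term $R_1O_{lm}u$ in the second case. Hence

$$\sum_{l,m}\partial_{lm}(u_ly_m)=(d-\operatorname{Tr}AR_2)\,u^\top y+(\operatorname{Tr}R_1)\,u^\top Ay'+\big[y^\top R_2^\top A^\top u-u^\top y-(Ay')^\top R_1u\big],$$

with the additional term $\varpi-\operatorname{Tr}R_1$ in the second case.

Next let $\partial'_{lm}$ be the derivative along $A\mapsto Ae^{-hO_{lm}}$, which rotates $v$ and fixes $g$ and $u$. For $e=(u,0)$, we have $\partial'_{lm}y'=R_2AO_{lm}y'+R_3O_{lm}A^\top y$. Hence

$$\sum_{l,m}\partial'_{lm}(v_ly'_m)=(n-\operatorname{Tr}AR_2)\,v^\top y'-(\operatorname{Tr}R_3)\,v^\top A^\top y+\big[y'^\top R_2Av-v^\top y'+y^\top AR_3v\big].$$

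By (17), both square brackets are $O(\zeta^2)$. All expressions are even in $(u,v)$, so the choice of sign is irrelevant.

Let $\psi$ be an $O(1)$-bounded, $O(1)$-Lipschitz function on $[K_1^{-2},K_1^2]$, extended by constants. The law of $A$ is invariant under both flows. The derivatives of $\chi\psi(g)u_ly_m$ and of $\chi\psi(g)\sqrt g\,v_ly'_m$ therefore have mean zero. Terms containing derivatives of $\chi$ are exponentially small by Lemma C.1.

We now use (13) and replace the random traces by their deterministic values. For traces multiplying $\varpi$ or $1-\alpha$, this costs $O(\varepsilon)$ by (16) and Cauchy–Schwarz. For those multiplying $\alpha$ or $\beta$, note that $\operatorname{Var}\psi(g)\lesssim1/n\le\varepsilon$ by the Poincaré inequality. Thus $\psi(g)\alpha$ and $\psi(g)\beta$ are within $O(\sqrt\varepsilon)$ of the constant $\mathbb E\psi(g)$ in $L^2(\chi\,d\mathbb P)$. By (16), the cost is again $O(\varepsilon)$. We conclude that

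$$\begin{aligned}
\mathbb E\chi\psi(g)\big[(d-n+D_t)\alpha-db\,\beta\big]&=O(\varepsilon),\\
\mathbb E\chi\psi(g)\big[(d-n+D_t)\varpi-db\,(1-\alpha)\big]&=O(\varepsilon),\\
\mathbb E\chi\psi(g)\big[D_t\,\alpha-da\,g\,\varpi\big]&=O(\varepsilon).
\end{aligned}$$

**Step 4: Solving the identities.** Put

$$\omega_t:=\frac{d-n+D_t}{db},\qquad\gamma_t:=\frac{\omega_tD_t}{da}=\frac{D_t(d-n+D_t)}{d(n-D_t)} .$$

After shrinking the disk, analyticity ensures that $|a|$, $|b|$ and $|g+\gamma_t|$ are bounded below on $\mathcal G_1$. Use the second identity with $\psi$ and the third with $\psi(g)/g$ to eliminate $\varpi$. This gives

$$\mathbb E\chi\psi(g)\big[1-\alpha(1+\gamma_t/g)\big]=O(\varepsilon/n).$$

Take $\psi(g)=g/(g+\gamma_t)$ here, and $\psi=1$ in the first identity. Uniformly on the disk,

$$\mathbb E\chi\alpha=\mathbb E\chi\frac g{g+\gamma_t}+O(\varepsilon/n),\qquad\mathbb E\chi\beta=\omega_t\,\mathbb E\chi\frac g{g+\gamma_t}+O(\varepsilon/n). \tag{18}$$

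By Cauchy's estimate, (18) can be differentiated at $t=0$ with the same error. Step 1 gives, at $t=0$,

$$\omega_t=1+\frac D{d-n},\qquad\partial_t\omega_t=p_2+\frac{p_1D}{d-n},\qquad\partial_t\gamma_t=\Big(\frac n{(n-D)^2}-\frac1d\Big)(d-n)(p_2-p_1).$$

Substitute these into (14) and remove the cutoff with Lemma C.1. This yields $\mathbb E\ell_j=\mathbb E\varphi(g_j)+O(\varepsilon/n)$. Summing over $j\in I$ in (1) completes the proof. $\square$

## E Proof for Section 4

We use Appendix D.4 with $\Sigma=0$ and $t=0$. For $s=1$, we have $\|w_j\|^2=\beta$, so (18) gives

$$V_1=\tau\,\frac{d-n+D}{d-n}\sum_{j\le k}\mathbb E\frac{g_j}{g_j+\gamma}+O(\tau k/n).$$

For $s=0$, we have $\|w_j\|^2=e_j^\top XR_3X^\top e_j$. Moreover, $\bar R_3=(1+a)(X^\top X+\vartheta)^{-1}$, and $1+a=(d-D)/(d-n)$ by (15). Lemmas C.1 and C.2 give

$$V_0=\tau\,\frac{d-D}{d-n}\sum_{j\le k}\frac{\sigma_j^2}{\sigma_j^2+\vartheta}+O(\tau k/n).$$

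Since $k=o(n)$, the Marchenko–Pastur law and the convergence of the largest Wishart eigenvalue imply that $g_1$ and $g_k$ tend to $g_+$ in probability. Also $\gamma\to f(c-1+f)/(c(1-f))$. Dividing the two displays proves the limit in Theorem 4.1. At $c=1$, its last two factors multiply to

$$\frac f{1-f}\cdot\frac4{4+f^2/(1-f)}=\frac{4f}{(2-f)^2}.\qquad\square$$
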